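\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsfonts}
\title{An Elementary Proof of Consistency for Generalized $k$-Means in GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}
\def\E{{\rm E}}
\def\bx{{\bm x}}
\def\bb{{\bm\beta}}
\def\bg{{\bm\gamma}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
The generalized $k$-means of Zhang and Lin groups generalized linear models (GLMs) by likelihood ratio tests. Their main theorem states that it recovers the true clusters of $N=o(e^{n_0^\alpha})$ objects, $\alpha<1$, from $n_0$ observations per object. This article derives the theorem from one elementary inequality for the likelihood, valid for every monotone link and every distribution of the explanatory variables. The proof uses no limiting distribution, no Taylor expansion, and no higher criticism. It covers both stages of the algorithm and allows $\log N=o(n_0)$. Two uniformity conditions, absent from the original statement, are made explicit, and counterexamples show that neither can be deleted. The same inequality gives a range of penalties under which GIC identifies the number of clusters. BIC need not do so when the clusters grow.
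\end{abstract}

\section{Introduction}
\label{sec:introduction}

Generalized $k$-means replaces the Euclidean distance of the $k$-means by another dissimilarity measure. Zhang and Lin~\cite{zhanglin} take a likelihood ratio statistic as the measure, and thereby group $N$ objects, each carrying $n_0$ observations from its own GLM. Some coefficients are shared within clusters. The others may differ between objects, in which case the problem is called unsaturated. Their main result, Theorem~1, says that the true partition is recovered with probability tending to $1$ if $k$ is known and $N=o(e^{n_0^\alpha})$ for some $\alpha\in(0,1)$. We refer to the arXiv version throughout.

The argument in~\cite{zhanglin} is brief, but it rests on three substantial results: the $\chi^2$ limit of the likelihood ratio statistic, its limit under a fixed alternative, and higher criticism~\cite{donoho}. Two more steps would be needed to complete it. Convergence in distribution does not control tail probabilities of order $N^{-2}$, so large deviation versions of both limits are required. Moreover, the argument treats pairs of objects, whereas the iterations test an object against a whole cluster, which may contain a very large number of nuisance parameters.

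We replace all of this by one inequality. With high probability, the loglikelihood ratio of every object at every parameter value is at most $O(\log(Nn_0))$ minus $n_0$ times the squared Hellinger distance to the truth. The first term keeps the statistics within clusters small, and the second makes those between clusters large. The inequality is proved from the inequalities of Markov and Jensen and a count of the cells cut out by half-spaces. The maximum likelihood estimator does not even have to exist.

Read literally, the theorem in~\cite{zhanglin} is false, because nothing stops two clusters from approaching each other as $k$ grows. We therefore state two conditions. The first, (A1), separates the clusters. It alone yields the separation of the pairwise statistics, which is the claim argued in~\cite{zhanglin}. It also yields the whole theorem for saturated problems and for the two models simulated there, namely normal regression and Poisson loglinear models with individual intercepts (provided the Poisson means are not exponentially large). For general unsaturated problems, the iterations need a continuity condition (A2), and they can fail without it. Theorem~2 and Corollary~1 of~\cite{zhanglin}, on an unknown $k$, fail even under both conditions. We prove a corrected version.

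Several earlier works are close to ours. The initialization is the farthest-first rule of Gonzalez~\cite{gonzalez}. Zhang~\cite{zhang2022} shows, for Gaussian mixtures, that it puts one seed in each cluster and leads to exact recovery; our last step has the same outline. Recovery of groups in panel data is studied in~\cite{bonhomme,liu,nishi} for global optimizers, with a fixed number of groups, compact parameter spaces, and tail conditions. Bounding square roots of likelihood ratios over brackets is a classical method~\cite{wongshen}. The independent copy of the sample goes back to~\cite{vc}, and related exponential inequalities appear in~\cite{tongzhang}. Baraud and Chen~\cite{baraud} obtain Hellinger bounds for $\rho$-estimators in exponential families under arbitrary designs. Closest to our inequality is the work of Chardon, Pathak, and Zhivotovskiy~\cite{chardon}, who bound the likelihood ratio statistic in logistic regression through Shtarkov sums and hyperplane arrangements. We choose the hyperplanes by the expected variation of the likelihood, which treats all families and links at once.

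Section~\ref{sec:method} reviews the method, and Section~\ref{sec:asymptotic} contains the entire proof. The remaining sections concern the hypotheses: Section~\ref{sec:specification} checks or removes them in specific models, and Section~\ref{sec:counterexamples} gives the counterexamples. Section~\ref{sec:discussion} concludes.

\section{Method}
\label{sec:method}

\subsection{Generalized $k$-Means in GLMs}

The objects $1,\dots,N$ are independent. Object $i$ consists of iid pairs $(y_{ij},\bx_{ij})$, $j=1,\dots,n_0$, and $n=Nn_0$. The distribution of $\bx_{ij}\in\mathbb{R}^q$ is arbitrary and may depend on $i$. Given $\bx_{ij}$, the response has density $f(y|\bx_{ij}^\top\bb_i)$ with respect to a base measure, where
\begin{equation}
\label{eq:glm}
f(y|\eta)=\exp\left\{{y\theta-b(\theta)\over a(\phi)}\right\},\qquad\theta=h(\eta).
\end{equation}
The function $h$ is determined by the link. It is continuous and monotone on an open interval, outside of which we put $f=0$. We treat $\phi$ as absent or known until Section~\ref{subsec:models}.

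Write $\bb_i=(\bb_{i1},\bb_{i2})$, with dimensions $q_1$ and $q_2$. The true partition ${\cal C}=\{C_1,\dots,C_k\}$ has clusters of size $c$, and $\bb_{i2}=\bg_s$ for $i\in C_s$. The problem is saturated if $q_1=0$. Limits are taken as $n_0\to\infty$ with $q$ fixed, and everything else may depend on $n_0$. The probability space is complete, so the suprema below are measurable. Define
$$
u_{ij}(\bb)=\left\{{f(y_{ij}|\bx_{ij}^\top\bb)\over f(y_{ij}|\bx_{ij}^\top\bb_i)}\right\}^{1/2},\qquad
L_i(\bg)=\sup_{{\bm\xi}\in\mathbb{R}^{q_1}}\sum_{j=1}^{n_0}\log u_{ij}^2({\bm\xi},\bg).
$$
For a set $B$ of objects, let $L_B=\sum_{i\in B}L_i$ and $M(B)=\sup_{\bg}L_B(\bg)$. Substituting the true coefficients gives
\begin{equation}
\label{eq:nonnegative}
M(B)\ge L_B(\bg_s)\ge0\qquad\text{if }B\subseteq C_s.
\end{equation}
The likelihood ratio statistic for testing whether object $i$ shares its second sub-vector with the other members of $B$ is
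$$
d(i,B)=2\{M(\{i\})+M(B\setminus\{i\})-M(B\cup\{i\})\}.
$$
Its $\chi^2_{q_2}$ $p$-value decreases with $d$. Thus, Algorithm~1 of~\cite{zhanglin} reads as follows.

\medskip\noindent
{\it Initialization.} Start from any object as a seed. Until there are $k$ seeds, add the object $i$ that maximizes the minimum of $d(i,\{i'\})$ over the current seeds $i'$. Form $k$ blocks by joining every other object to the seed with the smallest $d$.

\smallskip\noindent
{\it Iteration.} In each block $B$, retain the member with the smallest $d(i,B)$. Send every other object to the block with the smallest $d$. Repeat until no object moves, and call the result $\hat{\cal C}_k$.

\subsection{Generalized Information Criterion}

Up to a term that does not depend on the partition ${\cal D}$, the criterion of~\cite{zhanglin} is
$$
{\rm GIC}_\kappa({\cal D})=-2\sum_{D\in{\cal D}}M(D)+\kappa q_2|{\cal D}|.
$$
If $k$ is unknown, it is estimated by the minimizer $\hat k_\kappa$ of ${\rm GIC}_\kappa(\hat{\cal C}_{k'})$ over $k'$. BIC is the case $\kappa=\log n$.

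\section{Asymptotic Properties}
\label{sec:asymptotic}

We measure how far $\bg$ is from the truth for object $i$ by a squared Hellinger distance and by a divergence of $\chi^2$ type:
$$
H_i(\bg)=\inf_{\bm\xi}\{1-\E u_{i1}({\bm\xi},\bg)\}\ge0,\qquad K_i(\bg)=\log\E u_{i1}^{-2}(\bb_{i1},\bg).
$$
The conditions involve a number $\delta\in(0,1]$, which may be fixed or depend on $n_0$.
\begin{itemize}
\item[(A1)] If $i$ and $i'$ are in different clusters, then $\max\{H_i(\bg),H_{i'}(\bg)\}\ge\delta$ for all $\bg$.
\item[(A2)] For every $\epsilon>0$ there is $\tau>0$, not depending on $n_0$, such that $H_{i'}(\bg)\le\tau\delta$ implies $K_i(\bg)\le\epsilon\delta$ whenever $i$ and $i'$ are in the same cluster.
\end{itemize}
In words, no $\bg$ fits two clusters, and a $\bg$ that nearly fits one object nearly fits the rest of its cluster.

\begin{lem}
\label{lem:envelope}
Let $(y_j,\bx_j)$, $j=1,\dots,m$, be independent observations from~\eqref{eq:glm} with coefficient $\bb_0\in\mathbb{R}^q$. Put $u_j(\bb)=\{f(y_j|\bx_j^\top\bb)/f(y_j|\bx_j^\top\bb_0)\}^{1/2}$ and $H(\bb)=\sum_j\{1-\E u_j(\bb)\}$. Then
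$$
\E\sup_{\bb}\,e^{H(\bb)/2}\prod_{j=1}^mu_j(\bb)\le e(13m^2)^q.
$$
\end{lem}

\noindent
{\bf Proof.} We first cut the line. Fix $\bx$, let $y$ have density $f(\cdot|\bx^\top\bb_0)$, and put
$$
u(\eta)=\{f(y|\eta)/f(y|\bx^\top\bb_0)\}^{1/2},\qquad g(\bx,\bb)=1-\E u(\bx^\top\bb)\ge0.
$$
For $v>1$, each set $\{y:u(\eta)>v\}$ is empty or a half-line, and has probability at most $v^{-2}$ by Markov's inequality. Half-lines with the same direction are nested. Hence $P(\sup u>v)\le2v^{-2}$ and $\E\sup u\le3$. Since $b$ is convex and $h$ is monotone, $u$ is unimodal in $\eta$, so its total variation is at most $2\sup u$. The expected variation $V(\eta)$ of $u$ on $(-\infty,\eta]$ is therefore nondecreasing with values in $[0,6]$. The $6m$ half-lines $\{\eta:V(\eta)\ge l/m\}$, $l=1,\dots,6m$, cut the line into intervals $I$ on which the expected variation is at most $1/m$. Thus,
\begin{equation}
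\label{eq:bracket}
\E\sup_Iu\le1-g(\bx,\bb)+1/m\qquad\text{whenever }\bx^\top\bb\in I.
\end{equation}

We next cut $\mathbb{R}^q$. Let $\bx_j'$ be independent copies of the $\bx_j$, and let $\E^*$ denote expectation given the unordered pairs $\{\bx_j,\bx_j'\}$. Under this conditioning the observations remain independent, and $\bx_j$ is equally likely to be either member of its pair. Through $\eta=\bx^\top\bb$, the half-lines of these $2m$ vectors give $12m^2$ half-spaces. Any $p$ half-spaces cut $\mathbb{R}^q$ into at most $(p+1)^q$ cells. Indeed, the last one splits only cells meeting its boundary, so induction gives at most $p^q+p^{q-1}$ cells. We thus have at most $(13m^2)^q$ cells.

Let $G(\bb)={1\over2}\sum_j\{g(\bx_j,\bb)+g(\bx_j',\bb)\}$, which is fixed by the conditioning. For a cell $Q$ and any $\bb\in Q$, independence, \eqref{eq:bracket}, and $1+z\le e^z$ give $\E^*\sup_Q\prod_ju_j\le e^{1-G(\bb)}$. As $\bb\in Q$ is arbitrary, $\E^*\sup_Qe^G\prod_ju_j\le e$. Summing over the cells, we obtain
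$$
\E\sup_{\bb}\,e^{G(\bb)}\prod_ju_j(\bb)\le e(13m^2)^q.
$$
Finally, $G(\bb)\ge{1\over2}\sum_jg(\bx_j',\bb)$, which is independent of the data and has mean $H(\bb)/2$. Jensen's inequality, applied to the $\bx_j'$, completes the proof. \qed

\medskip
Put $t=(4q+2)\log n$ and $\Delta=n_0\delta$. By Lemma~\ref{lem:envelope} and Markov's inequality, the event
\begin{equation}
\label{eq:event}
L_i(\bg)\le t-n_0H_i(\bg)\qquad\text{for all $i$ and all $\bg$}
\end{equation}
fails with probability at most $Ne(13n_0^2)^qe^{-t/2}\le13^qe/n_0$. The next lemma is for the iterations. It says that adding members of a cluster to a part of that cluster costs little likelihood.

\begin{lem}
\label{lem:adding}
Assume (A2) and $\log n=o(\Delta)$, and fix $\epsilon>0$. With probability tending to $1$, $M(B)\le M(C_s)+3\epsilon\Delta|C_s\setminus B|$ for all $s$ and all non-empty $B\subseteq C_s$.
\end{lem}

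\noindent
{\bf Proof.} Fix $B$ with $r=|C_s\setminus B|\ge1$. Using only the data of $B$, choose $\hat\bg$ with $L_B(\hat\bg)\ge\max\{0,M(B)-1\}$. By~\eqref{eq:nonnegative} and lower semicontinuity, $\bg_s$ or a rational point will do. Some $i'\in B$ has $L_{i'}(\hat\bg)\ge0$, so $H_{i'}(\hat\bg)\le t/n_0=o(\delta)$ on~\eqref{eq:event}. For large $n_0$, (A2) then gives $\max_{i\in C_s}K_i(\hat\bg)\le\epsilon\delta$.

Condition on any data of $B$ for which this last bound holds. The other objects are independent of $\hat\bg$, so $\exp\{-L_{C_s\setminus B}(\hat\bg)\}$ has conditional mean at most $e^{\epsilon\Delta r}$. Except with probability $e^{-\epsilon\Delta r}$, we therefore have
$$
M(C_s)\ge L_B(\hat\bg)+L_{C_s\setminus B}(\hat\bg)\ge M(B)-1-2\epsilon\Delta r\ge M(B)-3\epsilon\Delta r.
$$
There are at most $N^r$ sets $B$ for each $r$, and $\sum_{r\ge1}(Ne^{-\epsilon\Delta})^r\to0$. \qed

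\begin{thm}
\label{thm:known}
Assume (A1) and $\log n=o(n_0\delta)$. With probability tending to $1$, the initialization returns ${\cal C}$ from every first seed. If (A2) also holds, then $P(\hat{\cal C}_k={\cal C})\to1$. For fixed $\delta$, the growth condition is $\log N=o(n_0)$, which includes $N=o(e^{n_0^\alpha})$ for every $\alpha\in(0,1)$.
\end{thm}

\noindent
{\bf Proof.} Work on~\eqref{eq:event}, with $n_0$ so large that $4t<\Delta$. If $i\ne i'$ are in the same cluster, then~\eqref{eq:nonnegative} and~\eqref{eq:event} give
\begin{equation}
\label{eq:within}
d(i,\{i'\})\le4t<\Delta.
\end{equation}
Now let $i\notin C_s$, and let $B\subseteq C_s$ be non-empty. For each $\bg$, (A1) shows that either $H_i(\bg)\ge\delta$, or $H_{i'}(\bg)\ge\delta$ for all $i'\in B$. So one of $L_i(\bg)$ and $L_B(\bg)$ is at most $t-\Delta$, and by~\eqref{eq:nonnegative} it lies at least $\Delta-t$ below its supremum. Hence
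\begin{equation}
\label{eq:between}
d(i,B)\ge2(\Delta-t)>\Delta.
\end{equation}

While some cluster has no seed, its members are farther than $\Delta$ from every seed, and members of seeded clusters are within $\Delta$ of a seed. The $k$ seeds therefore fall in distinct clusters, and every object joins the seed of its own cluster. Thus, the initial partition is ${\cal C}$. Under (A2), Lemma~\ref{lem:adding} with $\epsilon\le1/12$ gives, with probability tending to $1$,
\begin{equation}
\label{eq:own}
d(i,C_s)\le2t+6\epsilon\Delta<\Delta\qquad\text{for all $s$ and all }i\in C_s.
\end{equation}
By~\eqref{eq:between} and~\eqref{eq:own}, the iteration moves no object. \qed

\medskip
This finishes the proof of the main theorem. The same two lemmas handle an unknown $k$.

\begin{thm}
\label{thm:unknown}
Assume (A1), (A2), $c\log n=o(\kappa)$, and $\kappa=o(cn_0\delta)$. With probability tending to $1$, ${\cal C}$ is the unique minimizer of ${\rm GIC}_\kappa$ over all partitions, $\hat k_\kappa=k$, and $\hat{\cal C}_{\hat k_\kappa}={\cal C}$.
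\end{thm}

\noindent
{\bf Proof.} The assumptions imply $\log n=o(\Delta)$. Work on~\eqref{eq:event} and on the event of Lemma~\ref{lem:adding} with $\epsilon=1/6$. For large $n_0$, the number $\lambda=\kappa q_2/2$ satisfies $ct+1\le\lambda\le c(\Delta-t)-1$, and $\Delta/2-t\ge1$.

Take a partition ${\cal D}$ and a vector $\bg_D$ for each block $D$. Say that $D$ serves $C_s$ if $H_i(\bg_D)<\delta$ for some $i\in D\cap C_s$. Let $k_s$ blocks serve $C_s$. By (A1), a block serves at most one cluster, so $\sum_sk_s\le|{\cal D}|$. Put $S_s=\sum_DL_{D\cap C_s}(\bg_D)$. If $k_s=0$, then $S_s\le-c(\Delta-t)\le-\lambda-1$. If $k_s\ge2$, then $S_s\le ct\le\lambda-1$. If $D$ alone serves $C_s$, and $r=|C_s\setminus D|$, then
$$
S_s\le M(D\cap C_s)-r(\Delta-t)\le M(C_s)-r.
$$
Since $M(C_s)\ge0$, every case gives $S_s-\lambda k_s\le M(C_s)-\lambda$. There is a margin of at least $1$ unless $C_s$ lies inside a block that serves it. If that exception holds for all $s$, then ${\cal D}={\cal C}$. Summing over $s$ and maximizing over the $\bg_D$, we obtain ${\rm GIC}_\kappa({\cal D})\ge{\rm GIC}_\kappa({\cal C})+2$ for ${\cal D}\ne{\cal C}$. Theorem~\ref{thm:known} gives the rest. \qed

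\medskip
An admissible $\kappa$ exists whenever $\log n=o(\Delta)$. Hence the consistency in Theorem~\ref{thm:known} also holds if $\hat{\cal C}_k$ is read as the maximum likelihood partition into $k$ blocks. Using one consistent estimate of $a(\phi)$ for all candidate partitions amounts to multiplying $\kappa$ by $1+o_P(1)$, which does not affect the proof.

\section{Specification}
\label{sec:specification}

\subsection{Regression and Loglinear Models}
\label{subsec:models}

Condition (A2) enters only through Lemma~\ref{lem:adding}. It is unnecessary in the following cases, where the profile likelihood is itself a likelihood.

\begin{cor}
\label{cor:models}
Theorems~\ref{thm:known} and~\ref{thm:unknown} hold without (A2) for (i) saturated problems, (ii) normal linear regression, and (iii) Poisson loglinear models in which $\bb_{i1}$ is an intercept and $\log(1+\max_i\E y_{i1})=o(\Delta)$.
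\end{cor}

\noindent
{\bf Proof.} For $B\subseteq C_s$, let $R_B=M(B)-L_B(\bg_s)\ge0$. By~\eqref{eq:nonnegative}, $M(B)-M(C_s)\le R_B$. It suffices to find a $\sigma$-field ${\cal F}$ and an ${\cal F}$-measurable $W$ such that $\E(e^{R_B/2}|{\cal F})\le W$ for all $B$ and $\log W=o_P(\Delta)$. The conclusion of Lemma~\ref{lem:adding} then fails with conditional probability at most $W\sum_{r\ge1}(Ne^{-3\epsilon\Delta/2})^r=o_P(1)$.

In (i), Lemma~\ref{lem:envelope} for the pooled data of $B$ gives $W=e(13n^2)^q$. In (ii), given the design, $2R_B$ is $\chi^2$ with at most $q_2$ degrees of freedom, so $W=2^{q_2/2}$.

In (iii), condition on the design and on the total count of each object, and let $Y$ be one plus the grand total. The counts of object $i$ arise from independent draws with probabilities $\pi_{ij}(\bg_s)$, where $\pi_{ij}(\bg)\propto\exp(\bx_{ij2}^\top\bg)$ and $\bx_{ij2}$ is the second sub-vector of $\bx_{ij}$. The likelihood ratio of these draws is $\exp\{L_B(\bg)-L_B(\bg_s)\}$. Each $w_{ijj'}=\pi_{ij}/(\pi_{ij}+\pi_{ij'})$ is a monotone function of a linear form in $\bg$. Hence $n^4Y$ half-spaces cut $\mathbb{R}^{q_2}$ into cells $Q$ on which every $w_{ijj'}$ varies by at most $1/(n_0^2Y)$. The function $\pi_{ij}=\{1+\sum_{j'\ne j}(w_{ijj'}^{-1}-1)\}^{-1}$ has partial derivatives $\pi_{ij}^2/w_{ijj'}^2\le1$, so $\sum_j\sup_Q\pi_{ij}\le1+1/Y$. This sum is the expected supremum over $Q$ of the likelihood ratio of one draw. Multiplying over the draws and summing over the cells gives $\E(e^{R_B}|{\cal F})\le W=e(n^4Y+1)^{q_2}$. Markov's inequality gives $\log Y=o_P(\Delta)$. \qed

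\medskip
If $\sigma^2=a(\phi)$ is unknown in (ii), the algorithm uses the $p$-value of $F=\sigma^2d/(q_2\hat\sigma^2)$. Theorem~\ref{thm:known} remains true. Its proof needs only the tests between two objects or between an object and a true cluster, at most $2N^2$ in all. In each, $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$ given the design, with $\nu\ge2(n_0-q)\ge n_0$ for large $n_0$. By Chernoff's bound, all ratios $\hat\sigma^2/\sigma^2$ lie in $[1/2,2]$ with probability tending to $1$. At $q_2F=x$, Markov's inequality bounds the $p$-value on both sides:
$$
\tfrac12P(\chi^2_{q_2}>2x)\le P(\chi^2_{q_2}>x\chi^2_\nu/\nu)\le\E e^{(\chi^2_{q_2}-x\chi^2_\nu/\nu)/4}\le2^{q_2/2}\Big(1+{x\over2n_0}\Big)^{-n_0/2}.
$$
The $p$-values are thus at most $2^{q_2/2}e^{-\Delta/10}$ in~\eqref{eq:between}, and at least $e^{-\Delta/20}$ in~\eqref{eq:within} and~\eqref{eq:own} for small $\epsilon$ and large $n_0$. Every comparison in the proof is preserved. The same holds in any family if the dispersion estimates stay within constant factors of $a(\phi)$.

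\subsection{Conditions on the Coefficients}

Conditions (A1) and (A2) follow from familiar ones. Fix the family, $\phi$, and the link, with $b''>0$ and with $h'$ continuous and nonzero. Suppose that, for a constant $R\ge1$, the eigenvalues of $\E\{\bx_{i1}\bx_{i1}^\top I(\|\bx_{i1}\|\le R)\}$ are uniformly bounded away from $0$. Suppose also that $\eta_0=\bx_{i1}^\top\bb_i$ lies in a fixed compact subset of the domain of $h$ whenever $\|\bx_{i1}\|\le R$. With $\theta_0=h(\eta_0)$, direct integration gives
$$
\log\E(u|\bx)=-{b(\theta)+b(\theta_0)-2b({\theta+\theta_0\over2})\over2a(\phi)},\quad
\log\E(u^{-2}|\bx)={b(\theta)+b(2\theta_0-\theta)-2b(\theta_0)\over a(\phi)}.
$$
Both are of exact order $(\eta-\eta_0)^2$ near $\eta_0$, and the first decreases as $\eta$ moves away from $\eta_0$. So $1-\E(u|\bx)$ is at least a constant times $\min\{1,(\eta-\eta_0)^2\}$. For $\|\bx\|\le R$, we have $\min\{1,(\bx^\top{\bm v})^2\}\ge(\bx^\top{\bm v})^2/\max(1,R^2\|{\bm v}\|^2)$. Taking expectations yields a constant $A\in(0,1]$ with
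$$
H_i(\bg)\ge A\min(1,\|\bg-\bg_s\|^2),\qquad i\in C_s.
$$
Therefore, (A1) holds with $\delta=A\min(1,\rho^2/4)$, where $\rho=\min_{s\ne s'}\|\bg_s-\bg_{s'}\|$. In normal regression the restriction on $\eta_0$ is not needed, since both displayed quantities depend only on $\eta-\eta_0$. If $\|\bx_{i1}\|\le R$ always, then also $K_i(\bg)=O(\|\bg-\bg_s\|^2)$ near $\bg_s$, and (A2) follows. In particular, $\rho$ may tend to $0$ as $k$ grows, provided that $\log n=o(n_0\rho^2)$.

\section{Counterexamples}
\label{sec:counterexamples}

In each example the observations are iid within objects and $N$ is at most polynomial in $n_0$. The hypotheses stated in Theorem~1 of~\cite{zhanglin} are thus satisfied.

\subsection{Condition (A1) Cannot Be Deleted}

Let $k=c=n_0$ and $y_{ij}\sim{\cal N}(2^{-s},1)$ for $i\in C_s$. Exchanging a member of $C_{k-1}$ with a member of $C_k$ changes ${\cal C}$. It changes the distribution of the data by only $O(n_0^{1/2}2^{-k})$ in total variation. No procedure is consistent for both configurations.

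\subsection{Condition (A2) Cannot Be Deleted}

We use the bias of the maximum likelihood estimator in matched binary pairs~\cite{andersen}. Consider logistic regression with $k=2$, $c=n_0^8$, and coefficients $(\xi_i,\gamma',\gamma'')$. The nuisance parameters $\xi_i$ equal $0$. The shared part $(\gamma',\gamma'')$ equals $(1,0)$ on $C_1=\{1,\dots,c\}$ and $(1,\omega)$ on $C_2$, for a small fixed $\omega>0$. For object $1$ and the members of $C_2$, the linear predictor is $\xi_i$, $\gamma'$, or $\gamma''$, each with probability $1/3$. For the other objects, it is $\xi_i$ or $\xi_i+\gamma'$, each with probability $n_0^{-4}$, and $\gamma''$ otherwise; call the first two kinds of observation rare. The observations on $\gamma''$ give (A1) with a fixed $\delta$.

With probability tending to $1$, no object has three rare observations. For $2\le i\le c$, $L_i$ then depends on $\gamma'$ only if the object has one rare observation of each kind, with different responses. It then contributes $2\log\psi(\pm\gamma'/2)$, where $\psi(z)=1/(1+e^{-z})$. The two signs occur for $\{\psi(\pm1)/2+o_P(1)\}n_0^2$ objects. These concave terms dominate the contribution of object $1$, so the maximizer of $L_{C_1}$ tends to $(2,0)$ in probability. The maximizer of $L_{C_2}$ tends to $(1,\omega)$.

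Let $J(z,z')$ be the Kullback--Leibler divergence between Bernoulli distributions with logits $z$ and $z'$. Evaluating $L_1$ at the two maximizers gives
$$
d(1,C_1)\ge\tfrac23n_0\{J(1,2)+o_P(1)\},\qquad d(1,C_2)\le\tfrac23n_0\{J(0,\omega)+o_P(1)\}.
$$
Object $2$ has no rare observation with probability tending to $1$, so $d(2,C_1)=o_P(n_0)$ and object $1$ is not the retained member. For small $\omega$ it moves to $C_2$. With probability tending to $1$, the iteration cannot stop at ${\cal C}$.

\subsection{BIC Can Be Inconsistent}

Theorem~2 of~\cite{zhanglin} asks of the penalty only that $\log c=o(\kappa)$. This is not enough, because splitting a true cluster gains too much likelihood. Arora and Wagle~\cite{arora} describe the same effect for BIC in a difference-in-differences model.

Let $y_{ij}\sim{\cal N}(s,1)$ for $i\in C_s$, with $c=\lceil\log^4n_0\rceil$, $k=\lceil\log c\rceil$, and $\kappa=\log n\sim c^{1/4}$. The hypotheses of Theorem~2 and Corollary~1 of~\cite{zhanglin} hold, as do (A1) and (A2) with a fixed $\delta$. Let $Z_i$ be $n_0^{1/2}$ times the difference between the sample mean of object $i$ and that of its cluster. Splitting $C_1$ by the sign of $Z_i$ lowers the deviance by $\{2/\pi+o_P(1)\}c$. For maximum likelihood partitions, every penalty $\kappa=o(c)$ therefore fails.

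BIC also fails for the algorithm. Run it with $k+1$ seeds. On~\eqref{eq:event}, the statistics within a cluster are at most $2ct<\Delta$, so by~\eqref{eq:between} no block ever mixes clusters. When the algorithm stops, exactly one cluster is split, say into $B$ and $B'$. Every member of $B$ other than the retained one satisfies
$$
{|B|\over|B|-1}(Z_i-\bar Z_B)^2=d(i,B)\le d(i,B')={|B'|\over|B'|+1}(Z_i-\bar Z_{B'})^2.
$$
It thus lies on the same side of the midpoint $z=(\bar Z_B+\bar Z_{B'})/2$ as $\bar Z_B$, and likewise for $B'$.

Put $v=(0.6\log c)^{1/2}$. By normal tail bounds and Chebyshev's inequality, with probability tending to $1$ all $|Z_i|\le2v$, and every cluster has at least $c^{2/3}+3$ values above $v$ and as many below $-v$. The two block means have opposite signs, so $|z|\le v$. By symmetry, let $z\ge0$ and $\bar Z_B>0$. Allowing for the two retained members, we get $\sum_{i\in B}Z_i\ge vc^{2/3}$. The deviance falls by at least $(\sum_{i\in B}Z_i)^2/c\ge c^{1/3}$, which exceeds $\kappa$ for large $n_0$. With probability tending to $1$, BIC prefers any such output to ${\cal C}=\hat{\cal C}_k$.

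\section{Discussion}
\label{sec:discussion}

Consistency of generalized $k$-means does not depend on the distribution of the likelihood ratio statistic. It needs only a gap between the statistics within and between clusters, and~\eqref{eq:event} supplies both sides of the gap. Theorem~\ref{thm:known} makes no use of equal cluster sizes, and unequal numbers of observations with bounded ratios change only the constants. For an unknown $k$, Theorem~\ref{thm:unknown} asks for a penalty of larger order than $c\log n$, while Section~\ref{sec:counterexamples} rules out $\kappa=o(c)$ for minimization over all partitions. We have not determined the exact threshold between the two.

\end{document}
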